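# ScaleCom Runs a Market: Equilibrium Bandwidth Allocation and Exact Convergence of Leader-Based Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

In ScaleCom (Chen et al., 2020), workers take turns choosing one top-$k$ mask for everybody, and their residuals pass through a low-pass filter with parameter $\beta$. The design presumes that all workers want the same coordinates. We ask how it divides the bandwidth when they do not, and show that it computes a market equilibrium. The workers are buyers with equal budgets, the coordinates are goods, and the filter adjusts the prices. Transmission frequencies match the equilibrium prices up to a relative error of order $\sqrt\beta$, and this order is sharp. In geometric mean, the workers' residuals are within a factor $1+\mathcal O(n\beta)$ of those of the best offline mask sequence. Disagreement also helps training. On generic heterogeneous strongly convex problems with exact gradients, unmodified ScaleCom converges linearly to the exact optimum, without control variates. With a small enough $\beta$, it does so locally at any learning rate below the uncompressed limit $2/L$.

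## 1 Introduction

Gradient sparsification with error feedback is a standard way to cut communication in distributed training [2][3]. To work with all-reduce, all $n$ workers must send the same $k$ of the $p$ coordinates. ScaleCom [1] achieves this with the cyclic local top-$k$ (CLT-$k$) compressor, in which a rotating leader imposes its own top-$k$ indices. The justification is that the workers' memories are similar, so the leader's choice approximates the true top-$k$ of their average.

With heterogeneous data this justification fails. At the optimum the average gradient is zero, while each worker keeps accumulating its own nonzero gradient. Two questions arise. (a) **Bandwidth allocation:** The leaders compete for one mask, and each leader's choice also clears the others' memories. How often is each coordinate sent, and is the outcome efficient? (b) **Convergence:** The mask no longer follows the average gradient. Does training still reach the optimum, and what does the filter contribute?

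This paper answers both questions for the algorithm as published. Table 1 places the convergence result among earlier ones.

**Table 1: Sparsified error feedback (EF) on heterogeneous strongly convex problems, with exact gradients**

| Method | Data-dependent mask | All-reduce | Control variates | Exact convergence at constant step |
|---|---|---|---|---|
| EF, local top-$k$ [5] | yes | no | no | not guaranteed |
| EF21, local top-$k$ [8] | yes | no | yes | yes |
| EF, shared random-$k$ [5] | no | yes | no | yes |
| **ScaleCom (Theorem 3)** | **yes** | **yes** | **no** | **yes, generically** |

### 1.1 Challenges and Related Works

**Error feedback on heterogeneous data:** At a constant learning rate, classical error feedback is only guaranteed to reach a neighborhood of the optimum [5], and it can cycle [6]. The usual remedy is a control variate on each worker [7][8]. Stich [5] observed that heterogeneity cancels under a shared linear compressor, provided it contracts the average. ARC-Top-$K$ [9] obtains this contraction from an additional sketch, and [1] assumes it through an overlap condition. CLT-$k$ need not contract the average. The contraction-based analyses [4][6] also prescribe learning rates of order $k/(pL)$.

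**Market dynamics:** We use the Fisher market [10], its spending-constrained version [11], and the convex program of [12][13]. Price adjustment (tâtonnement) is well studied [14]. For linear markets, Nan, Gao and Kroer [15] prove that additive, simultaneous updates reach a dimension-dependent neighborhood of equilibrium. Nash-optimal allocations also arise from proportional-fair scheduling [16] and, closest to our case $k=1$, from donors who best-respond in turn [17]. ScaleCom contains no explicit prices or utilities, its buyers make indivisible choices one at a time, and its $\beta$ need not be small. To our knowledge, its connection to markets is new.

**Perpetual scheduling:** With $n=k=\beta=1$ and a constant gradient, CLT-$k$ is the Reduce-Max rule of bamboo garden trimming [18][19]. Here there are $n$ gardeners who disagree about the growth rates.

### 1.2 Contributions

1. We show that ScaleCom's transmission frequencies approximate Fisher market prices. The bound holds for every $\beta\in(0,1]$, tolerates noise, and has the optimal order in $\beta$ (Theorem 1, Proposition 1).
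2. We show that its masks are nearly optimal on each instance, in the sense of Nash welfare (Theorem 2).
3. We prove linear convergence to the exact optimum from any starting point (Theorem 3).
4. We prove that the filter locally restores the full learning-rate range $(0,2/L)$, and find the exact stability threshold in a model problem (Theorem 4, Proposition 2).

## 2 Gradient Sparsification as a Market

Let $1\le k<p$, and let $D=p/k$ be the compression rate. Products and quotients of vectors are entrywise. A bar denotes the average over workers, and $\operatorname{avg}_T$ the average over $t=1,\dots,T$.

At iteration $t$, worker $i$ has gradient $g_i^t$, memory $m_i^t$ (initially zero) and error-feedback gradient $y_i^t=m_i^t+g_i^t$. The leader $\ell(t)$ cycles through $1,\dots,n$. The mask $s^t\in\{0,1\}^p$ marks the $k$ largest magnitudes of $y^t_{\ell(t)}$, with ties broken arbitrarily. ScaleCom [1, Algorithm 1] performs

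$$
\theta^{t+1}=\theta^t-\alpha s^t\bar y^t,\qquad m_i^{t+1}=m_i^t+\beta(g_i^t-s^ty_i^t),\qquad 0<\beta\le1. \tag{1}
$$

Thus a selected memory entry is multiplied by $1-\beta$, and an unselected one changes by $\beta g_{ij}^t$.

**Shared Clocks:** Since the masks are shared, all workers accumulate their gradients with the same weights. We record the total weight in a vector of clocks,

$$
x^1=\mathbf 1,\qquad x^{t+1}=x^t+\beta(\mathbf 1-s^tx^t). \tag{2}
$$

Always $x_j^t\ge1$. For $\beta=1$, $x_j^t$ is the time since coordinate $j$ was last sent.

**Lemma 1.** *For any masks, $y_{ij}^t/x_j^t$ is a weighted average of $g_{ij}^1,\dots,g_{ij}^t$. The weight of each fixed iteration tends to zero as $t\to\infty$, uniformly over mask sequences.*

For constant gradients $g_i^t=b_i$ we get $y_i^t=b_ix^t$. Call $q_j=1/x_j$ the current price of coordinate $j$. The leader then takes the $k$ coordinates with the best value for money $|b_{ij}|/q_j$, and (2) becomes

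$$
q_j\leftarrow\frac{q_j}{1-\beta(s_j-q_j)}.
$$

The price rises when the spending $s_j$ exceeds it and falls otherwise. The filter is therefore a tâtonnement with step size $\beta$.

**Market Equilibrium:** Fix vectors $b_1,\dots,b_n$ with nonzero entries. There is one unit of each good $j$, and worker $i$ values it at $|b_{ij}|$. Each worker has budget $k/n$ and may spend at most $1/n$ on any good.

An *equilibrium* consists of prices $\pi>0$ and spending vectors $\phi_i/n$, where $\phi_i\in[0,1]^p$ and $\sum_j\phi_{ij}=k$, such that

$$
\pi=\frac1n\sum_i\phi_i,\qquad
\phi_{ij}=\begin{cases}1&\text{if }|b_{ij}|/\pi_j>\tau_i,\\0&\text{if }|b_{ij}|/\pi_j<\tau_i.\end{cases} \tag{3}
$$

Here $\tau_i$ is the $k$th largest entry of $|b_i|/\pi$. Equilibrium prices exist and are unique (Appendix A), and they sum to $k$. We write

$$
\tau=\min_i\tau_i,\qquad \omega=n\|\pi\|^2/k.
$$

*Remark 1.* For $k=1$ this is the linear Fisher market with equal incomes. It does not simply average the workers' wishes. Values $(2,2,1)$ and $(1,2,2)$ give uniform prices, whereas averaging the two proportional splits gives $(0.3,0.4,0.3)$.

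## 3 Bandwidth Allocation in ScaleCom

This section treats the gradients as a given stream, and Section 4 couples them to training. All proofs are in the appendices. We assume the following.

**A.1** Every entry of $b_1,\dots,b_n$ is nonzero.

**Exchange Property:** In place of contraction we use the fact that a leader departs from its equilibrium spending only toward goods that are currently cheaper, relative to $\pi$. This is a form of the gross substitutes property used in [14].

**Lemma 2.** *Fix $t$, and put $s=s^t$, $\phi=\phi_{\ell(t)}$, $r=\pi x^t$ and $\varepsilon=y^t_{\ell(t)}-b_{\ell(t)}x^t$. If $s_j>\phi_j$ and $s_{j'}<\phi_{j'}$, then*

$$
r_{j'}\le r_j+(|\varepsilon_j|+|\varepsilon_{j'}|)/\tau .
$$

*Consequently, $\sum_j(\phi_j-s_j)r_j\le\tau^{-1}\sum_j|s_j-\phi_j|\,|\varepsilon_j|$.*

**Transmission Frequencies:** We allow both drift and noise around the vectors $b_i$.

**Theorem 1.** *Under A.1, let $g_i^t=b_i+d_i^t+\xi_i^t$. Suppose $\|d_i^t\|_\infty\le d_t$ for a deterministic sequence with $\limsup d_t=d$. Suppose that for each $i,j$ the variables $\xi_{ij}^1,\xi_{ij}^2,\dots$ are independent, centered and bounded in magnitude by $\sigma$. Assume*

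$$
\eta:=\frac1\tau\left(4\sigma+\sigma\sqrt{\frac{\beta(1+\log D)}{\pi_{\min}}}+\frac d{\pi_{\min}}\right)\le\frac14 .
$$

*Then every limit point $\nu$ of the frequencies $\mathbb E\operatorname{avg}_T[s^t]$ satisfies*

$$
\left(\frac{\|\nu-\pi\|_1}{k}\right)^2\le\frac1k\sum_j\frac{(\nu_j-\pi_j)^2}{\nu_j}\le\frac{\beta+2\beta\omega+8\eta}{2-\beta}. \tag{4}
$$

*Remark 2.* If all $|b_{ij}|$ are of order one, then $\pi_j\asymp1/D$, $\tau\asymp D$ and $\omega\asymp n/D$. The noise contributes $\mathcal O(\sigma/D+\sigma\sqrt{\beta(1+\log D)/D})$ to $\eta$. At high compression rates, the market therefore survives noise larger than the signal.

**Proposition 1.** *There is a constant $c>0$ such that, for every $\beta\le1/4$, some instance with constant gradients, $\sum_ib_i=0$ and $\omega\le4$ has $\|\nu-\pi\|_1/k\ge c\sqrt\beta$.*

**Optimality of the Masks:** Let $\operatorname{gm}(y)$ be the geometric mean of the $k$ largest magnitudes of $y$. For $k=1$ it is $\|y\|_\infty$. Define the Nash cost of a mask sequence, and its market value, by

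$$
J_T=\exp\operatorname{avg}_T\Big[\frac1n\sum_i\log\operatorname{gm}(y_i^t)\Big],\qquad J^\star=\prod_i\operatorname{gm}(b_i/\pi)^{1/n}.
$$

Terms with $\operatorname{gm}(y_i^t)=0$ are omitted. By Lemma 1, there are only finitely many in the setting below.

**Theorem 2.** *Under A.1, let $g_i^t\to b_i$.*

*(a) For every allocation $q\in(0,1]^p$ with $\sum_jq_j=k$, ScaleCom satisfies*

$$
\limsup_{T\to\infty}\ \operatorname{avg}_T\Big[\frac1n\sum_i\frac{\operatorname{gm}(y_i^t)}{\operatorname{gm}(b_i/q)}\Big]\le1+n\beta q_{\max}.
$$

*In particular, $\limsup J_T\le(1+n\beta\pi_{\max})J^\star$.*

*(b) Every sequence of $k$-sparse masks, applied to the same gradients with the same $\beta$, has $\liminf J_T\ge(1-\beta)J^\star$.*

*Remark 3.* Take $n=64$, $D=100$ and $\beta=0.1$, close to the large-batch settings of [1]. With uniform prices, ScaleCom is within a factor $1.19$ of a scheduler that knows every worker's gradients in advance.

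## 4 Consequences for Training

We now minimize $f=\frac1n\sum_if_i$.

**A.2** Each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex with minimizer $\theta^\star$. Gradients are exact, $g_i^t=\nabla f_i(\theta^t)$, and $b_i=\nabla f_i(\theta^\star)$.

**Convergence Analysis:** Heterogeneity cancels in the shared update, but it keeps every coordinate in demand. These two facts give exact convergence. Put

$$
R=\|\theta^1-\theta^\star\|,\qquad b_0=\min_j\frac1n\sum_i|b_{ij}|,\qquad B=\max_{i,j}|b_{ij}|+2LR.
$$

**Theorem 3.** *Assume A.2 and $b_0>0$, and let $K=32nDB/b_0$. If $0<\alpha\le\beta/(90KL)$, then*

$$
\|\theta^{t+1}-\theta^\star\|^2\le2(1-\alpha\mu/4)^tR^2.
$$

*Remark 4.* The gradients then converge. Under A.1, Theorems 1 and 2 therefore describe the training run itself, with $\eta=0$.

*Remark 5.* The condition $b_0>0$ cannot be dropped. Take $n=p=2$, $k=\beta=1$, $f_{1,2}=\frac12\|\theta\|^2\pm\theta_1$, and start at $(0,1)$. Then $\theta_1$ stays at zero and $|y_{i1}|\ge1$, so $\theta_2$ moves only in steps of size at least $\alpha$. Each move multiplies it by $1-\alpha x_2$, where $x_2$ is an integer. Hence it fails to converge to zero whenever $1/\alpha$ is not an integer.

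**Large Learning Rates:** The filter was introduced in [1] to cope with scaled learning rates. The next two results prove such a benefit.

**Theorem 4.** *Assume A.1–A.2 and fix any $\alpha\in(0,2/L)$. There is $\beta_0>0$ such that, for each $\beta\le\beta_0$, ScaleCom converges linearly to $\theta^\star$ from every $\theta^1$ in some neighborhood of $\theta^\star$.*

**Proposition 2.** *Let $n$ be even, let $D\ge2$ be an integer, and let $f_i(\theta)=\frac L2\|\theta\|^2+(-1)^i\langle\mathbf 1,\theta\rangle$. Put*

$$
\alpha^\star=\frac2L\cdot\frac{2-\beta}{2+(D-2)\beta}.
$$

*If $0<\alpha<\alpha^\star$, ScaleCom converges linearly from all points near $\theta^\star=0$. If $\alpha>\alpha^\star$, every run started at a point with no zero entry leaves a fixed neighborhood of $0$.*

*Remark 6.* Without the filter the threshold is $2/(DL)$, and it tends to $2/L$ as $\beta\to0$. For $D=100$, lowering $\beta$ from $1$ to $0.1$ raises it sixteenfold. The proof shows that each coordinate runs the heavy-ball method with momentum $(1-\beta)(1-\alpha L)$, which makes precise the analogy with momentum suggested in [1].

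**Discussion:** The global learning rate in Theorem 3 is smaller than that of EF21 by a factor of order $nB/(\beta b_0)$. Theorem 4 is local, its $\beta_0$ depends on the instance, and its neighborhood depends on $\beta$. Both theorems assume exact gradients. The market describes persistent disagreement, so it says nothing about identically distributed workers at an optimum, where every $b_i$ vanishes. We report no experiments.

## 5 Conclusion

When ScaleCom's workers disagree, rotating leadership and filtered memory together find an approximate competitive equilibrium for the bandwidth. The resulting masks are nearly Nash-optimal, and they keep every coordinate moving, which yields exact linear convergence. It remains open whether the full learning-rate range can be recovered globally.

## Broader Impact

Every worker has the same budget, and rescaling one worker's gradient leaves the prices unchanged. This is a useful fairness property when workers belong to different parties. On the other hand, the mask frequencies reveal information about local gradients even after the average gradient has vanished, which matters for privacy.

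## Appendix A: Preliminaries

### A.1 Existence and uniqueness of prices

Following [12][13], maximize

$$
\frac1n\sum_{i,j}\phi_{ij}\log|b_{ij}|-\sum_j\pi_j\log\pi_j
$$

over feasible $\phi$, with $\pi=\bar\phi$. A maximizer has $\pi>0$, because $-z\log z$ has infinite slope at zero. By first-order optimality, each $\phi_i$ maximizes $\sum_j\phi_{ij}\log(|b_{ij}|/\pi_j)$ at these prices. This is (3).

If $(\pi',\phi')$ is another equilibrium, adding the two optimality inequalities and averaging over $i$ gives $\sum_j(\pi_j-\pi_j')(\log\pi_j'-\log\pi_j)\ge0$. Hence $\pi=\pi'$.

### A.2 Proof of Lemma 1

Fix $j$ and $t$. For $u<t$ let $a_u=(1-\beta)^{N_u}$, where $N_u$ counts the selections of $j$ strictly between $u$ and $t$, and $0^0=1$. Unrolling (1) and (2) gives

$$
y_{ij}^t=g_{ij}^t+\beta\sum_{u<t}(1-s_j^u)a_ug_{ij}^u,\qquad x_j^t=1+\beta\sum_{u<t}(1-s_j^u)a_u. \tag{A1}
$$

This proves the first claim. If at least half of the iterations between $u$ and $t$ select $j$, then $a_u\le(1-\beta)^{(t-u-1)/2}$. Otherwise $x_j^t\ge\beta a_u(t-u-1)/2$, since $a_u$ is nondecreasing in $u$. Either bound makes $\beta a_u/x_j^t$ tend to zero. ∎

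### A.3 Clock inequalities

**Lemma 3.** *For any masks and any coordinate, whose index we omit:*

*(a) $\operatorname{avg}_T[sx]\le1$.*

*(b) For each $c\ge0$, $\operatorname{avg}_T[x]\ge(1-\beta/2)(2c-c^2\operatorname{avg}_T[s])-\mathcal O(1/T)$, uniformly over masks.*

*(c) $(1-\beta)\operatorname{avg}_T[1/x]\le\operatorname{avg}_T[s]+o(1)$.*

*Proof.* Put $X=x^{T+1}$ and $P=\operatorname{avg}_T[sx]$. Summing (2) gives $P=1-(X-1)/(\beta T)$, which proves (a).

Squaring (2) and summing gives

$$
2\operatorname{avg}_T[x]=(2-\beta)\operatorname{avg}_T[sx^2]+\beta(2P-1)+\frac{X^2-1}{\beta T}.
$$

Use $sx^2\ge2csx-c^2s$ and substitute for $P$. The right side is at least

$$
(2-\beta)(2c-c^2\operatorname{avg}_T[s])+\beta+\frac{X^2-1-(2c(2-\beta)+2\beta)(X-1)}{\beta T}.
$$

The last numerator is bounded below as a function of $X$, which proves (b).

For (c) we may assume $\beta<1$. With $z=1/x^t\in(0,1]$,

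$$
\log\frac{x^{t+1}}{x^t}=\log(1+\beta z-\beta s)\ge\log(1+\beta z)+s\log(1-\beta)\ge z\log(1+\beta)+s\log(1-\beta).
$$

Sum over $t$, and use $X\le1+\beta T$ and $\log(1+\beta)\ge-(1-\beta)\log(1-\beta)$. ∎

## Appendix B: Proof of Lemma 2 on the Exchange Property

Write $\ell=\ell(t)$. Coordinate $j$ is selected and has $\phi_j<1$, so $|b_{\ell j}|\le\tau_\ell\pi_j$. Coordinate $j'$ is unselected and has $\phi_{j'}>0$, so $|b_{\ell j'}|\ge\tau_\ell\pi_{j'}$. Therefore

$$
\tau_\ell r_j+|\varepsilon_j|\ge|y_{\ell j}|\ge|y_{\ell j'}|\ge\tau_\ell r_{j'}-|\varepsilon_{j'}|.
$$

This proves the first claim. It follows that some number $c$ satisfies $r_j+|\varepsilon_j|/\tau\ge c\ge r_{j'}-|\varepsilon_{j'}|/\tau$ for all such $j,j'$. Both $s$ and $\phi$ sum to $k$, so $\sum_j(\phi_j-s_j)r_j=\sum_j(\phi_j-s_j)(r_j-c)$. Bounding each term gives the second claim. ∎

## Appendix C: Allocation Analysis of CLT-$k$

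### C.1 Proof of Theorem 1

We use the notation of Lemma 2.

*Step 1: drift and noise.* By Lemma 1, the drift contributes at most $(d+o(1))x_j$ to $|\varepsilon_j|$. For $\sigma>0$, put $\gamma=\sigma\sqrt{\beta\pi_{\min}(1+\log D)}$ and

$$
Z_j=\max_{0\le h<t}\Big(\Big|\sum_{u=t-h}^{t-1}\xi^u_{\ell(t)j}\Big|-\gamma h\Big).
$$

The weights $a_u$ in (A1) are nondecreasing and lie in $[0,1]$. They are thus a nonnegative combination of indicators of final segments, with total coefficient at most one. So, whatever the masks,

$$
\Big|\sum_ua_u\xi^u_{\ell(t)j}\Big|\le Z_j+\gamma\sum_ua_u.
$$

Summing a geometric series gives $\beta\sum_us_j^ua_u\le1$, and hence $\beta\sum_ua_u\le x_j$. Now (A1) yields

$$
|\varepsilon_j|\le2\sigma+\beta Z_j+(\gamma+d+o(1))\,r_j/\pi_{\min}.
$$

Let $\kappa=2\gamma/\sigma^2$. Hoeffding's lemma and the maximal inequality for nonnegative supermartingales give $\mathbb P(Z_j\ge z)\le2e^{-\kappa z}$. The numbers $|s_j-\phi_j|$ are at most one and sum to at most $2k$. With $z_0=(\log D)/\kappa$,

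$$
\mathbb E\sum_j|s_j-\phi_j|Z_j\le2kz_0+\sum_j\mathbb E(Z_j-z_0)_+\le\frac{2k(1+\log D)}\kappa .
$$

Fix $\eta'\in(\eta,1)$. For all large $t$, these bounds and Lemma 2 give

$$
\mathbb E\sum_j(\phi_j-s_j)r_j\le k\eta'+\eta'\,\mathbb E\sum_j(\phi_j+s_j)r_j.
$$

This also holds for $\sigma=0$, where only the drift is present. By Lemma 3(a), $\operatorname{avg}_T[\sum_js_jr_j]\le k$. Averaging over $t$ and letting $\eta'\downarrow\eta$,

$$
\limsup_T\ \mathbb E\operatorname{avg}_T\Big[\sum_j\pi_j\phi_{\ell(t)j}x_j^t\Big]\le k\,\frac{1+2\eta}{1-\eta}\le k(1+4\eta). \tag{A2}
$$

*Step 2: cyclic order.* Fix $j$. By (3), there is an $n$-periodic sequence $A^t$ with minimum zero and $A^{t+1}-A^t=\phi_{\ell(t)j}-\pi_j$. Its increases over one period total at most $n\pi_j$, so $0\le A^t\le n\pi_j$. Since $x_j^{t+1}-x_j^t\le\beta$,

$$
\sum_{t\le T}(\phi_{\ell(t)j}-\pi_j)x_j^t=A^{T+1}x_j^{T+1}-A^1-\sum_{t\le T}A^{t+1}(x_j^{t+1}-x_j^t)\ge-n\pi_j(1+\beta T).
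$$

Together with (A2), this gives

$$
\limsup_T\sum_j\pi_j^2\,\mathbb E\operatorname{avg}_T[x_j]\le k(1+4\eta+\beta\omega).
$$

*Step 3: frequencies.* Apply Lemma 3(b) along a subsequence defining $\nu$. For all $c_j\ge0$,

$$
(1-\beta/2)\sum_j\pi_j^2(2c_j-c_j^2\nu_j)\le k(1+4\eta+\beta\omega).
$$

This forces $\nu>0$. Take $c_j=1/\nu_j$ and use $\sum_j(\nu_j-\pi_j)^2/\nu_j=\sum_j\pi_j^2/\nu_j-k$ to obtain the second inequality in (4). The first is Cauchy–Schwarz. ∎

### C.2 Proof of Proposition 1

Take $k=1$, $p=n=\lfloor\beta^{-1/2}\rfloor\ge2$ and $\gamma=1+\beta/3$, so that $\gamma^n<2$. Worker $i$ values good $i$ at $1$, good $i-1$ (if $i\ge2$) at $\gamma$, and every other good at $1/(2n)$.

*Frequencies.* We show by induction that worker $i$ always selects good $i$. Under this schedule all clocks lie in $[1,n]$, so goods valued at $1/(2n)$ never compete. At worker $i$'s turn in cycle $h=0,1,\dots$,

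$$
x_i=X_i:=n-(1-\beta)^h\big(n-1-(i-1)\beta\big),\qquad x_{i-1}=(1-\beta)X_{i-1}+\beta .
$$

Since $X_{i-1}-1\ge1-(1-\beta)^h$,

$$
x_i-x_{i-1}=\beta\big((1-\beta)^h+X_{i-1}-1\big)\ge\beta\max(1,X_{i-1}-1)\ge\beta x_{i-1}/2 .
$$

Thus $x_i>\gamma x_{i-1}$, which completes the induction. So $\nu$ is uniform.

*Prices.* Let $\pi_j\propto\gamma^{-j}$ sum to one, and put $F_i=\sum_{j\ge i}(1-n\pi_j)$. Then $F_1=0$ and

$$
0\le F_i\le n(1-\gamma^{-n})\le n^2\beta/3\le1.
$$

At these prices, goods $i$ and $i-1$ are worker $i$'s best buys. The spending $\phi_{i,i-1}=F_i$, $\phi_{ii}=1-F_i$ satisfies (3), because $1-F_j+F_{j+1}=n\pi_j$.

Consecutive prices differ by at least $\beta/(6n)$. Pairing $j$ with $n+1-j$ gives

$$
\|\nu-\pi\|_1\ge\lfloor n^2/4\rfloor\,\beta/(6n)\ge c\sqrt\beta.
$$

Also $\omega\le n\pi_{\max}\le2$. Finally, append $n$ workers with $b_{i+n}=-b_i$. The gradients now sum to zero, the masks and prices are unchanged, and $\omega$ doubles. ∎

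### C.3 Proof of Theorem 2

(a) Let $i=\ell(t)$, and let $S$ be the set selected at time $t$. Put $r=qx^t$, $w=|y_i^t|/r$ and $\zeta=n\beta q_{\max}$. By Lemma 1 and A.1, $w=(1+o(1))|b_i|/q$. For $t\le t'<t+n$ we have $x_j^{t'}\le x_j^t+n\beta$, so

$$
|y_{ij}^{t'}|\le(1+o(1))\,w_j(r_j+\zeta).
$$

Let $S'$ be any $k$-set, and pair each $j'\in S'\setminus S$ with a distinct $j\in S\setminus S'$. The leader's rule gives $w_{j'}r_{j'}\le w_jr_j$, so

$$
w_{j'}(r_{j'}+\zeta)\le\max(w_j,w_{j'})(r_j+\zeta).
$$

These maxima, together with the entries of $w$ on $S\cap S'$, come from $k$ distinct coordinates. Therefore

$$
\prod_{j\in S'}w_j(r_j+\zeta)\le\operatorname{gm}(w)^k\prod_{j\in S}(r_j+\zeta).
$$

By the AM–GM inequality,

$$
\frac{\operatorname{gm}(y_i^{t'})}{\operatorname{gm}(b_i/q)}\le(1+o(1))\Big(\zeta+\frac1k\sum_jq_js_j^tx_j^t\Big).
$$

After the first cycle, each pair $(i,t')$ is covered by exactly one $t$, and each $t$ covers $n$ pairs. Averaging and applying Lemma 3(a) proves the first claim. The second follows from Jensen's inequality with $q=\pi$.

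(b) We may assume $\beta<1$. By Lemma 1, we may replace $y_i^t$ by $b_ix^t$. For a vector $z$ with nonzero entries, $k\log\operatorname{gm}(z)$ is the maximum of $\sum_j\phi_j\log|z_j|$ over $\phi\in[0,1]^p$ summing to $k$. For $z=b_i/\pi$ this maximum is attained at $\phi_i$. Hence

$$
\log\operatorname{gm}(b_ix)\ge\log\operatorname{gm}(b_i/\pi)+\frac1k\sum_j\phi_{ij}\log(\pi_jx_j).
$$

Average over $i$ and $t$, and apply Jensen's inequality with weights $\pi_j/k$:

$$
\log J_T\ge\log J^\star-\log\operatorname{avg}_T\Big[\frac1k\sum_j\frac1{x_j^t}\Big]-o(1).
$$

By Lemma 3(c), the last average is at most $1/(1-\beta)+o(1)$. ∎

## Appendix D: Convergence Analysis of CLT-$k$

### D.1 Proof of Theorem 3

**Lemma 4.** *If all gradient entries before time $t$ have magnitude at most $B$, then all memory entries up to time $t$ have magnitude at most $M=32nDB$.*

*Proof.* Consider a first violation $|m_{ij}^t|>M$. Put $N=\lceil8D/\beta\rceil$, $W=nN$ and $H=\beta BW+2B$. Then $H\le11nDB\le M/2$.

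Magnitudes grow by at most $\beta B$ per step. So $t>W$, and $|m_{ij}|>M-\beta BW$ throughout the $W$ iterations preceding $t$.

Call a selection of $j'$ in this window *high* if $|m_{ij'}|\ge M-H$ at that moment. It lowers $|m_{ij'}|$ by at least $\beta M/2$. If a coordinate has $h\ge1$ high selections, comparing the first with the last gives $M-(h-1)\beta M/2+\beta BW\ge M-H$. Since $W\ge1/\beta$,

$$
h\le h_0:=1+8BW/M.
$$

At each of worker $i$'s $N$ turns, either $j$ receives a high selection, or $j$ is unselected. In the second case, all $k$ selected coordinates satisfy $|m_{ij'}|\ge|m_{ij}|-2B$, so their selections are high. Therefore

$$
N\le h_0+ph_0/k\le2Dh_0=2D+N/2.
$$

This contradicts $N\ge8D$. ∎

We prove the theorem by induction. Suppose the iterates up to time $t$ lie within $2R$ of $\theta^\star$. Then Lemma 4 bounds the memories up to time $t+1$ by $M=Kb_0$. We omit $t$ and mark time $t+1$ by a superscript $+$.

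*Memory potential.* For coordinate $j$, define

$$
m=\bar m_j,\qquad z=\frac1n\sum_i\operatorname{sign}(b_{ij})m_{ij},\qquad \delta_j=\frac1n\sum_i|g_{ij}-b_{ij}|,\qquad E_j=m^2w,
$$

where $w=3-z/M\in[2,4]$. The weight $w$ is chosen so that disagreement lowers $E_j$ even while $j$ is not being sent.

If $j$ is selected, then $m^+=(1-\beta)m$ and $w^+\le w+\beta$. Hence

$$
E_j^+\le(1-\beta)m^2(w+\beta)\le E_j-\beta m^2.
$$

If $j$ is unselected, then $w^+\le w-\beta(b_0-\delta_j)/M$. Also $|m^+-m|\le\beta\delta_j$, because $\sum_ib_i=0$. Using $|m|\le M$,

$$
E_j^+=m^2w^++w^+\big((m^+)^2-m^2\big)\le E_j-\frac\beta Km^2+9\beta\delta_j|m|+4\beta^2\delta_j^2 .
$$

By Young's inequality and $K\ge1$, both cases give

$$
E_j^+\le E_j-\frac\beta{2K}\bar m_j^2+45\beta K\delta_j^2. \tag{A3}
$$

Put $A=\langle\bar g,\theta-\theta^\star\rangle$. Co-coercivity of each $\nabla f_i$ gives

$$
\|\bar g\|^2\le\sum_j\delta_j^2\le\frac1n\sum_i\|g_i-b_i\|^2\le LA.
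$$

*Virtual sequence.* As in [1][3], let $v=\theta-\lambda\bar m$ with $\lambda=\alpha/\beta$. By (1), $v^+=v-\alpha\bar g$. We have $\alpha L\le1/2$ and $2\lambda\langle\bar g,\bar m\rangle\le\|\bar g\|^2/(2L)+2L\lambda^2\|\bar m\|^2$, so

$$
\|v^+-\theta^\star\|^2\le\|v-\theta^\star\|^2-\alpha A+2\alpha L\lambda^2\|\bar m\|^2. \tag{A4}
$$

Let $V=\|v-\theta^\star\|^2+\lambda^2\sum_jE_j$. Combining (A3), (A4) and $\beta\ge90KL\alpha$,

$$
V^+\le V-\frac\alpha2A-43\alpha L\lambda^2\|\bar m\|^2.
$$

Strong convexity gives

$$
A\ge\mu\|\theta-\theta^\star\|^2\ge\frac\mu2\|v-\theta^\star\|^2-\mu\lambda^2\|\bar m\|^2.
$$

Since $\sum_jE_j\le4\|\bar m\|^2$, it follows that $V^+\le(1-\alpha\mu/4)V$. Finally, $V^1=R^2$ and $\|\theta^+-\theta^\star\|^2\le2V^+$. This closes the induction and proves the bound. ∎

### D.2 Proof of Theorem 4

We first show that every individual price settles near equilibrium.

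**Lemma 5.** *Assume A.1 and $\beta\le1/2$. There is $t_0$, depending only on $b,k,\beta$, with the following property. If*

$$
\|y_{\ell(t)}^t-b_{\ell(t)}x^t\|_\infty\le\beta\tau\pi_{\min}/2 \tag{A5}
$$

*for all $t<T$, then $|\log(\pi_jx_j^t)|\le6np\beta$ for all $j$ and all $t_0\le t\le T$.*

*Proof.* Put $\rho_j=\log(\pi_jx_j)$. Its increment is $\log(1+\beta(\pi_je^{-\rho_j}-s_j))$, which has magnitude at most $2\beta$. Since $\pi_jx_j\ge\pi_{\min}$, Lemma 2 and (A5) give

$$
s_j>\phi_j\ \text{ and }\ s_{j'}<\phi_{j'}\quad\Longrightarrow\quad\rho_{j'}\le\rho_j+\beta. \tag{A6}
$$

Let $h=6n\beta$ and

$$
U^t=\max_{I\subseteq\{1,\dots,p\}}\Big(\sum_{j\in I}\rho_j^t-h\sum_{a=1}^{|I|}(p-a+1)\Big)\ge0.
$$

Suppose $t+n\le T$ and $U^{t+n}>0$, with maximizer $I$. Comparing with sets that have one element fewer or more shows that $\rho^{t+n}\ge(p-|I|+1)h$ on $I$, and $\rho^{t+n}\le(p-|I|)h$ off $I$.

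During the preceding $n$ iterations, the entries of $\rho$ on $I$ are therefore at least $4\beta$, and they exceed all other entries by more than $\beta$. Since $s$ and $\phi$ have the same sum, (A6) forces $\sum_Is_j\ge\sum_I\phi_j$ at each of these iterations. So $I$ receives at least $n\pi(I)$ selections, where $\pi(I)=\sum_I\pi_j$.

Using $\log(1+z)\le z$, the sum $\sum_I\rho_j$ falls by at least $c=\beta n\pi_{\min}(1-e^{-4\beta})$. Thus $U^{t+n}\le\max(0,U^t-c)$. After a bounded time $U^t=0$, and taking singletons gives $\rho_j^t\le ph$.

For the lower bound, repeat the argument with $-\rho$. Now $\rho\le-4\beta$ on $I$, and (A6) shows that $I$ receives at most $n\pi(I)$ selections. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, each increment of $\rho_j$ is at least

$$
\beta\big((1-\beta)\pi_je^{-\rho_j}-(1+\beta)s_j\big).
$$

So $\sum_I\rho_j$ rises by at least $\beta n\pi_{\min}\big((1-\beta)e^{4\beta}-1-\beta\big)>0$, and we conclude as before. ∎

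*Step 1: waiting times.* Take $\beta\le1/(6np)$. In the time range of Lemma 5, each $x_j$ stays in an interval of length at most $18np\beta/\pi_{\min}$. It grows by $\beta$ whenever $j$ is unselected. Hence every window of

$$
\Gamma=\lfloor18np/\pi_{\min}\rfloor+1
$$

iterations within $[t_0,T)$ selects every coordinate. The length $\Gamma$ does not depend on $\beta$.

*Step 2: contraction over a window.* In this step, $c,C>0$ denote constants independent of $\beta$ and of the masks. Let

$$
F_m=f+\langle m,\cdot\rangle,\qquad\Psi(\theta,m)=\sqrt{F_m(\theta)-\min F_m}.
$$

Then $\sqrt{2\mu}\,\Psi\le\|\nabla F_m(\theta)\|\le\sqrt{2L}\,\Psi$ and $\|\theta-\theta^\star\|\le C(\Psi+\|m\|)$. The gradient of $\Psi^2$ is $(\nabla F_m(\theta),\ \theta-\arg\min F_m)$, whose norm is at most $C\Psi$. So $\Psi$ is Lipschitz.

The averaged dynamics are

$$
\bar y=\nabla F_{\bar m}(\theta),\qquad\theta^+=\theta-\alpha s\bar y,\qquad\bar m^+=(1-\beta)\bar m+\beta(\mathbf 1-s)\bar y. \tag{A7}
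$$

Any one step multiplies $\Psi+\|\bar m\|$ by at most $C$.

Consider a window from Step 1, starting at $(\theta,m)$, and put $\Psi=\Psi(\theta,m)$ and $N=\Psi+\|m\|$. First run its masks with the memory frozen at $m$. Each step lowers $F_m$ by at least $\alpha(1-\alpha L/2)\|s\nabla F_m\|^2$. Let $\Delta$ be the total decrease. Every step then has length at most $C\sqrt\Delta$, and every partial derivative has magnitude at most $C\sqrt\Delta$ when its coordinate is selected. By smoothness, $\|\nabla F_m(\theta)\|\le C\sqrt\Delta$. So $\Delta\ge c\Psi^2$, and the frozen run reduces $\Psi$ by a fixed factor.

In the true run, the memory moves by at most $C\beta N$ during the window. The update is Lipschitz, so the true iterates stay within $C\beta N$ of the frozen ones. In particular, $\|\bar y\|\le C\Psi+C\beta N$ throughout. By (A7), the final values satisfy

$$
\Psi'\le(1-c)\Psi+C\beta N,\qquad\|m'\|\le(1-\beta)\|m\|+C\beta\Psi+C\beta^2N.
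$$

Therefore

$$
\|m'\|+\sqrt\beta\,\Psi'\le(1-\beta+C\beta^{3/2})\|m\|+(1-c+C\sqrt\beta)\sqrt\beta\,\Psi .
$$

For all $\beta$ below some $\beta_0$, the right side is at most $(1-\beta/2)(\|m\|+\sqrt\beta\,\Psi)$.

*Step 3: induction.* Fix such a $\beta$, and suppose (A5) holds for $t<T$. The first $t_0$ iterations and a final incomplete window cost only a constant factor. So for $t\le T$,

$$
\|\theta^t-\theta^\star\|\le C_\beta(1-\beta/2)^{t/\Gamma}R,
$$

with $C_\beta$ independent of $T$. By (A1),

$$
\|y_i^T-b_ix^T\|_\infty\le L\sum_{t\le T}\|\theta^t-\theta^\star\|\le C_\beta'R.
$$

For small enough $R$, this gives (A5) at time $T$. Hence (A5) and the geometric bound hold at all times. ∎

### D.3 Proof of Proposition 2

*The masks are round robin.* Suppose $\|\theta\|_\infty<\beta^2/(2LD)$ at all times so far. We maintain three properties by induction:

- Each clock value has multiplicity divisible by $k$.
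- Distinct clock values differ by at least $\beta^2$.
- $x_{\min}\ge(1-\beta)x_{\max}+\beta^2$.

They hold initially. Under round robin the clocks are at most $D$, so Lemma 1 gives $\|\bar y\|_\infty<\beta^2/2$. Since $y_i=\pm x+\bar y$, the leader selects $k$ coordinates with the largest clock value.

Their new value is $(1-\beta)x_{\max}+\beta$. This is at least $\beta^2$ below every other new value, and it equals $(1-\beta)(x_{\max}+\beta)+\beta^2$. The three properties persist, and the selected coordinates move to the back of the queue. Each coordinate is therefore sent once every $D$ iterations.

*The recursion.* Put $a=\alpha L$ and $\varrho=(1-\beta)(1-a)$. By (1), the values $g=L\theta_j$ and $y=\bar y_j$ at successive selections of $j$ satisfy

$$
g'=g-ay,\qquad y'=(1-\beta)(y-g)+\big(1+(D-1)\beta\big)g'=\varrho y+D\beta g'.
$$

This is the heavy-ball method, with characteristic polynomial $\chi(z)=z^2-(1+\varrho-aD\beta)z+\varrho$. We have

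$$
\chi(1)=aD\beta>0,\qquad\chi(-1)=2(2-\beta)-a\big(2+(D-2)\beta\big).
$$

If $\alpha<\alpha^\star$, then $\chi(-1)>0$ and $|\varrho|<1$, so both roots lie inside the unit disk. A run started close enough to zero stays in the round-robin region and converges linearly.

If $\alpha>\alpha^\star$, one root is below $-1$. The first two selected groups start with the different ratios $y/g=1$ and $y/g=1+\beta$, so they cannot both lie on the eigenvector of the other root. Under round robin, some coordinate of $\theta$ would grow without bound. The run must therefore leave the region. ∎
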